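\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\cond}[2]{\item[\textup{#1}]\textit{#2}.}
\newcommand{\remark}{\medskip\noindent\textit{Remark}.\ }

\begin{document}

\begin{center}
\hrule\vskip7mm
\textbf{SHARP CONTINUITY BOUNDS FOR RATING METHODS\\ IN PREFERENTIAL VOTING}
\par\medskip
Claude. Autonomous unpublished manuscript
\vskip7mm\hrule
\end{center}

\begin{abstract}
Camps, Mora and Saumell showed that the options of a preferential vote can be rated continuously while respecting a majority principle, clone consistency and certain decomposition conditions. We determine how strong this continuity can be. For $N$ options, we give a method that satisfies all of their original conditions and produces the same social ranking as theirs. When a fraction $\eps$ of the votes is changed, each rank-like rate moves by at most $(N-1)\eps$ and each fraction-like rate by at most $19\eps$. For complete votes, the total share that changes hands is at most $(1+o(1))\,\eps\ln\ln N$ as $N\to\infty$, whereas in their method it can be of order $N\eps$. The order $\ln\ln N$ is optimal among all methods that satisfy those conditions, and the leading constant $1$ is optimal among those based on paired comparisons. When truncated votes are admitted, the optimal order for the total share is $N$, and the same method attains it.

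\medskip\noindent
\textbf{AMS subject classifications:} \textit{91B12, 91B14, 05C20.}
\end{abstract}
\hrule
\bigskip\bigskip

When a vote is used to divide a prize or a budget, one expects a few ballots to have only a small effect on the shares. This is clear if every option receives its fraction of first choices, since changing one ballot out of $V$ then reassigns at most $1/V$ of the total. That rule, however, may give the largest share to an option which a majority places last.

In 2008 Rosa Camps, Xavier Mora and Laia Saumell \cite{cms} showed that continuity can be reconciled with the majority principle of Condorcet and Smith \cite{smith} and with clone consistency. Their \textbf{CLC method} starts from the method of paths of Markus Schulze \cite{schulze} and delivers two ratings. One of them resembles the average ranks. The other one, obtained by a procedure of Ernst Zermelo \cite{zermelo}, divides the vote into fractions. The theory was developed further in \cite{complete,incomplete,fraction}.

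The continuity asserted in those works is of a qualitative kind, and it leaves room for large effects. Suppose that there are $100$ options and $100$ voters, and that all voters put $a$ first and tie the rest. Then $a$ receives everything. If a single voter moves $a$ to the last place, the CLC share of $a$ falls to one half (\S\,4.1). One may ask how much of this is imposed by the principles involved.

Here we show that very little of it is. The conditions of \cite{cms} can be met, with the same social ranking, in such a way that no individual share reacts by more than a fixed multiple of the fraction of votes changed. For the total share reassigned, some dependence on the number $N$ of options is unavoidable. With complete votes, the optimal Lipschitz constant turns out to be of order $\ln\ln N$.

Several of our tools come from the study of stable selection. The closest work is that of Epasto, Mahdian, Mirrokni and Zampetakis \cite{emmz}. They showed that choosing a nearly largest one among $d$ numbers requires a Lipschitz constant of order $\ln d$ (from $\ell_\infty$ to $\ell_1$), and they attained this order by mixing uniform distributions on top segments. We use mixtures of this kind, combined with exponential weights \cite{mt} and with sequential stopping as in the sparse vector technique \cite{dr}. Our lower bounds reduce the rating problem to a selection problem with about $\ln N$ items. The estimates for the latter are in the spirit of \cite{emmz} and of the fingerprinting method \cite{su}. Stability of randomized voting rules has also been studied under other requirements, such as differential privacy \cite{li} and small metric distortion \cite{sakaue}.

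\medskip
Section~1 states the problem and the results. Section~2 explains the ideas, section~3 defines the method, and section~4 gives two examples. Sections~5--8 prove the properties of the method, and section~9 proves the lower bounds.

\section{Statement of the problem and general remarks}

\paragraph{1.1}
Let $A$ be a set of $N\ge2$ options. A \textbf{vote} lists some of them, possibly none, in order of preference, ties being allowed. A vote that lists exactly one option is called a \textbf{plumping} vote. A \textbf{profile} specifies the relative frequency of every possible vote.

A vote gives the pair $xy$ the score $1$ if $x$ is listed and $y$ is either lower or unlisted. It gives the score $1/2$ if both are listed and tied, and $0$ otherwise. The averages $v_{xy}$ of these scores form the \textbf{Llull matrix}. The profile is \textbf{complete} if $v_{xy}+v_{yx}=1$ for all $x\ne y$. A non-empty set $X\subseteq A$ is \textbf{unanimous} if $v_{xy}=1$ for all $x\in X$ and $y\notin X$. In particular, $A$ is unanimous.

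A rating method assigns to each option a \textbf{rank-like rate} $r_x$ and a \textbf{fraction-like rate} $\varphi_x$. The \textbf{social ranking} puts $x$ above $y$ when $r_x<r_y$. Conditions A--J below are those of \cite[\S\,1.1]{cms}. Condition K is required in the same place without a label. In E and G, an option considered on its own has both rates equal to~$1$.

\begin{itemize}
\cond{A}{Scale invariance} The rates are functions of the profile.
\cond{B}{Permutation equivariance} Renaming the options renames the rates accordingly.
\cond{C}{Continuity} The rates are continuous in the profile.
\cond{D}{Rank-like range} $1\le r_x\le N$.
\cond{E}{Rank-like decomposition} For a complete profile and a partition of $A$ into non-empty sets $X,Y$, the following are equivalent: $X$ is unanimous; the $r_x$ with $x\in X$ are the rates of the votes restricted to $X$; the $r_y-|X|$ with $y\in Y$ are the rates of the votes restricted to $Y$.
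\cond{F}{Fraction-like character} The $\varphi_x$ are non-negative, and their sum is the fraction of non-empty votes.
\cond{G}{Fraction-like decomposition} For a complete profile, $X$ is a minimal unanimous set if and only if $\varphi$ vanishes outside $X$, is positive on $X$, and agrees on $X$ with the rates of the votes restricted to $X$.
\cond{H}{Plumping votes} If all non-empty votes are plumping ones, then $\varphi_x$ is the fraction of votes for $x$.
\cond{I}{Majority principle} If $v_{xy}>1/2$ for all $x\in X$ and $y\notin X$, then $r_x<r_y$ for all such $x,y$.
\cond{J}{Clone consistency} Suppose that, in every vote, each option outside $C$ compares in the same way with all members of $C$. Then the same is true in the social ranking. Moreover, contracting $C$ to one option in the votes contracts it in the social ranking, with no other change.
\cond{K}{Agreement} $\varphi_x>\varphi_y$ implies $r_x<r_y$. Conversely, $r_x<r_y$ implies that $\varphi_x>\varphi_y$ or $\varphi_x=\varphi_y=0$.
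\end{itemize}

\paragraph{1.2}
For a vector $z$ we write $\|z\|=\frac12\sum_i|z_i|$. The \textbf{distance} between two profiles is $\|P-\wt P\|$, which is the fraction of votes that must be changed to pass from one to the other. A tilde marks the objects associated with $\wt P$. When $\varphi$ and $\wt\varphi$ have the same sum, $\|\varphi-\wt\varphi\|$ is the total share that changes hands. We put
\begin{equation}\label{eq:L}
k=1+\lfloor\log_2N\rfloor,\qquad L_N=\bigl(6+\sqrt{\ln k}\,\bigr)^2=(1+o(1))\ln\ln N.
\end{equation}
Unless otherwise indicated, $o(1)$ refers to $N\to\infty$. A method is called \textbf{pairwise} if its rates for complete profiles depend only on the Llull matrix. The CLC method is pairwise.

\begin{theorem}\label{th:main}
The method of section~3 is pairwise and satisfies conditions \textup{A--K}. Its social ranking is that of the CLC method (main variant) for every profile. For any two profiles at distance $\eps$:
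\begin{itemize}
\item[\textup{(a)}] $|r_x-\wt r_x|\le(N-1)\,\eps$ for every $x$;
\item[\textup{(b)}] $|\varphi_x-\wt\varphi_x|\le19\,\eps$ for every $x$;
\item[\textup{(c)}] $\|\varphi-\wt\varphi\|\le L_N\,\eps$ if both profiles are complete;
\item[\textup{(d)}] $\|\varphi-\wt\varphi\|\le(N+L_N+1)\,\eps$ in general.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:lower}
For any method that satisfies \textup{A--K}, a constant which can replace the coefficient of $\eps$ in the corresponding part of Theorem~\ref{th:main} must be at least:
\begin{itemize}
\item[\textup{(a)}] $N-1$;
\item[\textup{(b)}] $2\,(1-1/N)$;
\item[\textup{(c)}] $\bigl(\frac1{6\ln2}-o(1)\bigr)\ln\ln N$, and at least $(1-o(1))\ln\ln N$ if the method is pairwise;
\item[\textup{(d)}] $N/4$.
\end{itemize}
The terms $o(1)$ do not depend on the method.
\end{theorem}

\paragraph{1.3}
So one method attains the optimal order in all four respects. Bound (a) is exact, and (c) is asymptotically exact for pairwise methods. We have not determined the best constants in (b) and (d). Nor have we determined the leading constant in (c) for arbitrary methods, which lies between $0.24$ and $1$.

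For the CLC method, the constants in (b) and (c) are at least $N-1$ (\S\,4.1). The lower-order terms of $L_N$ have not been optimized, and $L_N$ is smaller than $N-1$ only from $N=55$ on.

Since the social ranking is unchanged, all purely ordinal properties of the CLC method are retained, including the weak monotonicity of \cite[\S\,18]{cms}. For complete profiles the rank-like rates are unchanged too. For incomplete profiles, the later article \cite{incomplete} imposes further conditions on the rank-like rates. These can also be met if the constant in (a) is doubled for such profiles; see the end of section~8.

\section{Heuristic outline}

This section serves only as motivation.

\paragraph{2.1}
The social ranking of the CLC method can be described by a nested family of top sets, which we call cuts. Each cut has a gap between $0$ and $1$ that measures how clearly it stands above the other options. For complete votes, the gap is $1$ exactly when the cut is unanimous.

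A distribution which never increases along the ranking, and is constant on ties, is a mixture of uniform distributions on cuts. So the problem is to choose a cut at random. The choice must not go beyond the first cut of gap $1$, and the probability of a cut must vanish with its gap.

\paragraph{2.2}
The uniform distributions on the first $n$ and the first $n+1$ options are at distance $1/(n+1)$. Therefore, among cuts whose sizes are within a factor $2$ of each other, a change of choice does limited harm. This suggests grouping the sizes into $k\approx\log_2N$ blocks. What remains is a selection among $k$ items, which should cost about $\ln k\approx\ln\ln N$.

We visit the blocks in increasing order of size. The chance of stopping at a block depends exponentially on its largest gap. The exponent used at the $j$-th block is slightly larger than $\ln j$, so that the many blocks with small gaps have little total influence. It does not involve $N$, which is what makes condition G possible.

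\paragraph{2.3}
Conversely, take layers of options with rapidly increasing sizes. If two consecutive layers are tied, the smaller one gets a negligible share. If the boundary between them is unanimous, nothing goes beyond it. So any method must in effect select a boundary that is not tied. There is room for nearly $\ln N$ layers, and this will give the lower bound.

\section{Summary of the method}

\paragraph{Step 1.}
The score of a path $y_0y_1\dots y_n$ is the least of the numbers $v_{y_iy_{i+1}}$. For $x\ne y$, the \textbf{indirect score} $v^*_{xy}$ is the largest score of a path from $x$ to $y$. Put $m_{xy}=v^*_{xy}-v^*_{yx}$.

Choose an \textbf{admissible order}, that is, an enumeration $x_1,\dots,x_N$ of $A$ such that $m_{x_ix_j}\ge0$ for $i<j$. The \textbf{gaps} are the following numbers in $[0,1]$:
\begin{equation}\label{eq:gaps}
g_n=\min\{\,m_{x_ix_j}\mid i\le n<j\,\}\quad(1\le n<N),\qquad g_N=1.
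\end{equation}

\paragraph{Step 2.}
For $i<j$ put $\gamma_{x_ix_j}=-\gamma_{x_jx_i}=\max(g_i,\dots,g_{j-1})$. The rank-like rates are
\begin{equation}\label{eq:r}
r_x=\frac{N+1}2-\frac12\sum_{y\ne x}\gamma_{xy}.
\end{equation}
Up to this point, these are the formulas that \cite[\S\,2.6]{cms} uses in the complete case.

\paragraph{Step 3.}
Divide $\{1,\dots,N\}$ into the \textbf{blocks} $B_j=\{n\le N\mid 2^{j-1}\le n<2^j\}$, $1\le j\le k$. Let $e_j$ be the last element of $B_j$. For $n\in B_j$ put
\[
\bar g_n=\max_{i\in B_j,\ i\le n}g_i,\qquad
a_n=2^{-j}\sum_{i\in B_j,\ i\le n}g_i,\qquad
w_n=1-(1-\bar g_n)(1-a_n),
\]
with the exception that $a_1=0$. Thus $0\le a_n\le1/2$ and $w_1=g_1$. Further, put
\begin{equation}\label{eq:sigma}
G_j=\bar g_{e_j},\qquad
\beta_j=\ln j+3\sqrt{\ln j},\qquad
\sigma_j=\cosh^{-2}\Bigl(\frac{\beta_j(1-G_j)}2\Bigr),\qquad
p_n=\sigma_jw_n,
\end{equation}
where $\cosh^{-2}z=1/(\cosh z)^2$. The number $p_n$ is the probability of stopping no later than $n$, given that $B_j$ has been reached.

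Let $U_n$ be the uniform distribution on $\{x_1,\dots,x_n\}$. Let $p_n^-$ be $0$ if $n$ is the first element of its block, and $p_{n-1}$ otherwise. Define
\begin{equation}\label{eq:psi}
h_j=p_{e_j},\quad
S_j=\prod_{i<j}(1-h_i),\quad
\lambda_n=S_j\,(p_n-p_n^-)\ \ (n\in B_j),\quad
\psi=\sum_{n=1}^N\lambda_nU_n.
\end{equation}
For complete profiles, $\psi$ will be the fraction-like rating.

\paragraph{Step 4.}
Let $\kappa$ be the fraction of plumping votes, and $\alpha$ the fraction of votes that list at least two options. Put
\[
s_x=\min_{y\ne x}v^*_{xy},\qquad \chi_x=\max(s_x-\theta,\,0),
\]
where $\theta$ is chosen so that $\sum_x\chi_x=\kappa$. This determines $\chi$ uniquely. It is the Euclidean projection of $s$ onto a simplex, also known as sparsemax \cite{ma}. The fraction-like rates are
\begin{equation}\label{eq:phi}
\varphi=\alpha\,\psi+\chi\quad\text{if }N\ge3;\qquad
\varphi_x=v_{xy},\ \ \varphi_y=v_{yx}\quad\text{if }A=\{x,y\}.
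\end{equation}

\section{Examples}

\paragraph{4.1}
Let a fraction $1-\eps$ of the voters put $a$ first and tie the rest. Let the others put $a$ last and tie the rest, where $\eps<1/2$. Then $v_{ay}=1-\eps$ and $v_{yz}=1/2$ for $y,z\ne a$.

The CLC projection leaves this matrix unchanged \cite[Prop.~9.5]{cms}. Zermelo's equations are solved by giving equal rates to the options $y\ne a$ and taking $\varphi_a/\varphi_y=(1-\eps)/\eps$. For our method, $g_1=1-2\eps$ and $g_n=0$ for $1<n<N$, so $\varphi=(1-2\eps)U_1+2\eps U_N$. The share lost by $a$ is therefore
\[
\frac{(N-1)\,\eps}{1+(N-2)\,\eps}\quad\text{(CLC)},\qquad\qquad
2\Bigl(1-\frac1N\Bigr)\eps\quad\text{(present method)}.
\]
The first expression equals $1/2$ at $\eps=1/N$, and its derivative at $\eps=0$ is $N-1$.

\paragraph{4.2}
In the dancesport final of \cite[\S\,4.2]{cms}, the gaps $g_1,\dots,g_5$ are $1,1,1,3,6$ divided by $44$. The two methods give the following fraction-like rates.
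\begin{center}
\begin{tabular}{|l|cccccc|}
\hline
Couple & 122 & 4 & 264 & 3 & 31 & 238\\
\hline
CLC & 0.1815 & 0.1788 & 0.1761 & 0.1734 & 0.1583 & 0.1318\\
Present method & 0.1961 & 0.1734 & 0.1711 & 0.1708 & 0.1523 & 0.1363\\
\hline
\end{tabular}
\end{center}

\section{Cuts and the social ranking}

Concatenating paths shows that $v^*_{xz}\ge\min(v^*_{xy},v^*_{yz})$ for distinct $x,y,z$. By a theorem of Schulze \cite{schulze} (see also \cite[Thm.~6.3]{cms}), the relation $m_{xy}>0$ is transitive. Since it is also asymmetric, it extends to a total order. So admissible orders exist.

We call a non-empty proper subset $X$ of $A$ a \textbf{cut} if $m_{xy}>0$ for all $x\in X$ and $y\notin X$. The least of these numbers is the gap of $X$. We write $x\succ y$ if some cut contains $x$ but not~$y$.

A cut is an initial segment of every admissible order. Consequently, for $n<N$ there is at most one cut with $n$ elements, and $g_n$ is its gap, or $0$ if there is none. It follows that the numbers $g_n$ and $\gamma_{xy}$ do not depend on the admissible order, and that
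\begin{equation}\label{eq:succ}
x_i\succ x_j\iff i<j\ \text{ and }\ \max(g_i,\dots,g_{j-1})>0.
\end{equation}

\begin{proposition}\label{pr:ranking}
The relation $\succ$ is the social ranking of the CLC method. It satisfies \textup{I} and~\textup{J}.
\end{proposition}

\begin{proof}
The gaps are the superdiagonal intermediate margins of \cite[\S\,2.8]{cms}. The projected margin of $x_ix_j$, for $i<j$, is defined there as the length of a union of consecutively overlapping intervals of lengths $g_i,\dots,g_{j-1}$. By \cite[Lemma~10.1]{cms}, the CLC method ranks $x_i$ above $x_j$ if this length is positive, and ties them otherwise. This agrees with \eqref{eq:succ}.

Conditions I and J are thus known from \cite{cms}. We include short proofs in terms of cuts. Under the hypothesis of I, every path from $y\notin X$ to $x\in X$ has a link that enters $X$, and the score of that link is less than $1/2$. So $v^*_{yx}<1/2<v^*_{xy}$, and $X$ is a cut.

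Let $C$ be as in J, and denote the contraction by a bar. A path from $x$ to $y$, where $\bar x\ne\bar y$, projects to a path from $\bar x$ to $\bar y$ whose score is no smaller. Conversely, a path without repetitions from $\bar x$ to $\bar y$ lifts to a path from $x$ to $y$ with the same score. Hence $m_{xy}=\bar m_{\bar x\bar y}$. So the cuts of the contracted profile correspond to those cuts of the original one which contain $C$ or are disjoint from it.

Now let a cut $X$ contain $x$ but not $y$, where $\bar x\ne\bar y$. Suppose that $X$ meets $C$ without containing it. If $y\notin C$, then $X\cup C$ is a cut containing $x$ but not $y$. If $y\in C$, then $x\notin C$, and $X\setminus C$ is such a cut. Therefore $x\succ y$ is equivalent to $\bar x\succ\bar y$, which gives both parts of~J.
\end{proof}

\begin{lemma}\label{le:unanimous}
Let the profile be complete, and let $X$ be a non-empty proper subset of $A$. Then $X$ is unanimous if and only if it is a cut of gap $1$. In that case, an admissible order restricts to admissible orders for the votes restricted to $X$ and to $Y=A\setminus X$, and the sequence of gaps is that of $X$ followed by that of $Y$.
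\end{lemma}

\begin{proof}
If $X$ is unanimous, every link from $Y$ to $X$ has score $0$. So $m_{xy}=1$ on $X\times Y$. Conversely, $m_{xy}=1$ forces $v_{yx}\le v^*_{yx}=0$, and hence $v_{xy}=1$.

If $X$ is unanimous, a path of positive score between two members of $X$ stays in $X$, and likewise for $Y$. So the restrictions preserve the indirect scores. The pairs in $X\times Y$ have the largest possible margin, so they do not lower any of the minima \eqref{eq:gaps}.
\end{proof}

\section{The rank-like rates}

\begin{proposition}\label{pr:r}
One has $r_x<r_y$ if and only if $x\succ y$. Conditions \textup{D} and \textup{E} hold.
\end{proposition}

\begin{proof}
Formula \eqref{eq:r} gives
\[
r_{x_{i+1}}-r_{x_i}=g_i+\frac12\sum_{j\ne i,\,i+1}\bigl(\gamma_{x_ix_j}-\gamma_{x_{i+1}x_j}\bigr).
\]
Each term of the sum is non-negative, and it vanishes if $g_i=0$. In view of \eqref{eq:succ}, this proves the first statement. Condition D holds because $|\gamma_{xy}|\le1$.

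Consider now E. If $X$ is unanimous, Lemma~\ref{le:unanimous} shows that $\gamma_{xy}=1$ on $X\times Y$, and that the restrictions preserve $\gamma$. Both statements about the rates then follow from \eqref{eq:r}. Conversely, assume either of these statements. Sum it over the corresponding class and use the antisymmetry of $\gamma$. The result is $\sum_{X\times Y}\gamma_{xy}=|X|\,|Y|$. So, for every $x\in X$ and $y\in Y$, some cut of gap $1$ contains $x$ but not $y$. By Lemma~\ref{le:unanimous}, $v_{xy}=1$.
\end{proof}

\section{The fraction-like rates}

Let $n_0$ be the least $n$ such that $g_n=1$.

\begin{lemma}\label{le:psi}
The numbers $\lambda_n$ are non-negative and have sum $1$. One has $\lambda_n>0$ if and only if $g_n>0$ and $n\le n_0$. The positive $\lambda_n$ are determined by $g_1,\dots,g_{n_0}$, independently of~$N$.
\end{lemma}

\begin{proof}
Within a block, $\bar g_n$ and $a_n$ are non-decreasing. Hence so is $w_n$. Moreover, $w_n=1$ if and only if $\bar g_n=1$. Since $\sigma_j>0$, and $\sigma_j=1$ when $G_j=1$, we see that $h_j=1$ if and only if $G_j=1$. In particular $h_k=1$, so
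\[
\sum_n\lambda_n=\sum_jS_jh_j=1-\prod_j(1-h_j)=1.
\]

If $g_n=0$, then $p_n=p_n^-$. If $n>n_0$, then either $S_j=0$ or $p_n=p_n^-=1$. In both cases $\lambda_n=0$. Suppose that $n\le n_0$ and $g_n>0$. Then $S_j>0$. If $n=1$, then $\lambda_1=g_1>0$. If $n>1$, the factor $1-a_n$ decreases strictly at $n$, while the preceding value of $1-\bar g$ is positive (both factors being $1$ before the block begins). So $p_n>p_n^-$.

Finally, the block that contains $n_0$ has $\sigma_j=1$, whatever the later gaps may be. Nothing else in $\lambda_1,\dots,\lambda_{n_0}$ involves those gaps or $N$.
\end{proof}

Thus $\psi$ is a mixture of uniform distributions on cuts and on $A$. It does not depend on the admissible order, and its support is $\{x_1,\dots,x_{n_0}\}$.

\begin{lemma}\label{le:chi}
If $\chi_x>\chi_y$, then $x\succ y$. If $s_x=0$, then $\chi_x=0$. If $\alpha=0$ and $f_x$ denotes the fraction of votes that plump for $x$, then $\chi_x=s_x=f_x$ and $m_{xy}=f_x-f_y$.
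\end{lemma}

\begin{proof}
For $u\ne z$, concatenation of paths gives $s_u\ge\min(v^*_{uz},s_z)$. So $s_z>s_u$ implies $v^*_{uz}\le s_u<s_z\le v^*_{zu}$. If $\chi_x>\chi_y$, then $s_x>s_y$, and therefore $\{z\mid s_z\ge s_x\}$ is a cut containing $x$ but not $y$.

For any profile we have $s_x\ge\min_yv_{xy}\ge f_x$. So $\sum_xs_x\ge\kappa$, and one can take $\theta\ge0$. This gives the second statement.

If $\alpha=0$, every link that starts at $x$ has score $f_x$. Hence $v^*_{xy}=f_x$, and one can take $\theta=0$.
\end{proof}

\begin{proposition}\label{pr:phi}
For complete profiles $\varphi=\psi$. Conditions \textup{F}, \textup{G}, \textup{H} and \textup{K} hold.
\end{proposition}

\begin{proof}
If the profile is complete and $N\ge3$, then $\alpha=1$ and $\kappa=0$, so $\varphi=\psi$. If it is complete and $N=2$, then $\psi_{x_1}=(1+g_1)/2=v_{x_1x_2}=\varphi_{x_1}$.

For a complete profile, Lemma~\ref{le:unanimous} shows that $\{x_1,\dots,x_{n_0}\}$ is the only minimal unanimous set. It is the support of $\psi$. By Lemmas~\ref{le:unanimous} and~\ref{le:psi}, restricting the votes to it preserves $\psi$. This proves~G.

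For $N=2$, conditions F, H and K are immediate from \eqref{eq:phi}, so let $N\ge3$. Condition F holds because $\sum_x\varphi_x=\alpha+\kappa$. Condition H follows from Lemma~\ref{le:chi}.

If $\varphi_x>\varphi_y$, then $\psi_x>\psi_y$ or $\chi_x>\chi_y$, and in either case $x\succ y$. Conversely, let $x\succ y$. Then $y\succ x$ fails, so $\psi_x\ge\psi_y$ and $\chi_x\ge\chi_y$. We distinguish three cases.

(i) $\alpha=0$. Then $\varphi_x-\varphi_y=m_{xy}>0$ by Lemma~\ref{le:chi}.

(ii) $\alpha>0$ and $\psi_x>0$. The smallest cut that contains $x$ excludes $y$ and has at most $n_0$ elements. Its weight $\lambda_n$ is positive, so $\psi_x>\psi_y$ and $\varphi_x>\varphi_y$.

(iii) $\alpha>0$ and $\psi_x=0$. Then $x$ and $y$ lie outside a cut of gap $1$. For $z$ in that cut, $v^*_{xz}=v^*_{yz}=0$. So $s_x=s_y=0$, and $\varphi_x=\varphi_y=0$ by Lemma~\ref{le:chi}.

Together with Proposition~\ref{pr:r}, this proves~K.
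\end{proof}

\section{Continuity}

We begin by reducing the estimates to the case of a fixed admissible order. By a sequence of gaps we mean any $g\in[0,1]^N$ with $g_N=1$.

\begin{lemma}\label{le:glue}
Let $Q$ stand for $r$ or $\psi$, and let $|\cdot|$ be a seminorm on $\mathbb R^A$. Suppose that, for every fixed enumeration of $A$ and any two sequences of gaps, the formulas of section~3 satisfy $|Q-\wt Q|\le c\,\max_n|g_n-\wt g_n|$. Then, for any two Llull matrices,
\[
|Q-\wt Q|\le2c\,\max_{x\ne y}|v_{xy}-\wt v_{xy}|.
\]
\end{lemma}

\begin{proof}
Let $\eta$ be the last maximum, and put $v(t)=(1-t)v+t\wt v$. Each $m_{xy}(t)$ is continuous and piecewise linear, with finitely many pieces and with slopes at most $2\eta$ in absolute value. So $[0,1]$ splits into finitely many intervals inside which every $m_{xy}(t)$ has constant sign, possibly zero. An order that is admissible at an interior point of such an interval is admissible on its closure. If the interval has length $l$, then \eqref{eq:gaps} shows that the gaps at its ends differ by at most $2\eta l$. It remains to add up over the intervals.
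\end{proof}

Formulas \eqref{eq:psi} define a distribution $\psi(p)$ for any sequence $p\in[0,1]^N$ which is non-decreasing within each block and has $p_N=1$.

\begin{lemma}\label{le:blocks}
Let $p,\wt p$ be two such sequences, and put $\Delta_j=\max_{n\in B_j}|p_n-\wt p_n|$. Then, with $S_j$ computed from $p$,
\begin{align}
\|\psi(p)-\psi(\wt p)\|&\le(1+\ln2)\sum_jS_j\Delta_j,\label{eq:b1}\\
|\psi_x(p)-\psi_x(\wt p)|&\le\Delta_1+\sum_{j\ge2}2^{2-j}\Delta_j.\label{eq:b2}
\end{align}
\end{lemma}

\begin{proof}
Put $\Psi_{k+1}=U_N$ and $\Psi_j=\sum_{n\in B_j}(p_n-p_n^-)U_n+(1-h_j)\Psi_{j+1}$. Then $\psi(p)=\Psi_1$, and $\Psi_{j+1}$ is a mixture of distributions $U_n$ with $n\ge e_j$. Summation by parts gives
\[
\Psi_j-\wt\Psi_j=R_j+(1-h_j)(\Psi_{j+1}-\wt\Psi_{j+1}),
\]
where
\[
R_j=\sum_{n\in B_j,\ n<e_j}(p_n-\wt p_n)(U_n-U_{n+1})+(h_j-\wt h_j)(U_{e_j}-\wt\Psi_{j+1}).
\]
Hence $\Psi_1-\wt\Psi_1=\sum_jS_jR_j$.

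We have $\|U_n-U_{n+1}\|=1/(n+1)$. The sum of these numbers over $n\in B_j$, $n<e_j$, is at most $\ln2$. So $\|R_j\|\le(1+\ln2)\Delta_j$, which gives \eqref{eq:b1}.

Now take the $x$-components of the $U_n$ with $n\in B_j$, in order, followed by that of $\wt\Psi_{j+1}$. This sequence lies in $[0,2^{1-j}]$, and it is non-increasing after a possible initial run of zeros. So its total variation is at most $2^{2-j}$. For $j=1$ it has only two terms, and the variation is at most $1$. Since $S_j\le1$, this gives \eqref{eq:b2}.
\end{proof}

\begin{proposition}\label{pr:lip}
Fix an enumeration of $A$ and two sequences of gaps, and put $\delta=\max_n|g_n-\wt g_n|$. Then
\[
|\psi_x-\wt\psi_x|\le\tfrac{15}2\,\delta\quad\text{for every }x,\qquad
\|\psi-\wt\psi\|\le\tfrac12L_N\,\delta.
\]
\end{proposition}

\begin{proof}
From the definitions, $|G_j-\wt G_j|\le\delta$ and $|w_n-\wt w_n|\le\frac32\delta$. As a function of $G_j$, the number $\sigma_j$ satisfies
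\begin{equation}\label{eq:ds}
\frac{d\sigma_j}{dG_j}=\beta_j\,\sigma_j\sqrt{1-\sigma_j}\le\frac25\,\beta_j,
\qquad \sigma_j\le4\,e^{-\beta_j(1-G_j)}.
\end{equation}

\smallskip
\textit{The first inequality.} In Lemma~\ref{le:blocks} we have $\Delta_1\le\delta$, since $p_1=g_1$. For $j\ge2$ we have $\Delta_j\le(\frac32+\frac25\beta_j)\delta$. The weights $2^{1-j}$, $j\ge2$, form a probability distribution with mean $3$, and $\beta_j$ is a concave function of $j$. By \eqref{eq:b2} and Jensen's inequality,
\[
|\psi_x-\wt\psi_x|\le\Bigl(1+2\bigl(\tfrac32+\tfrac25\beta_3\bigr)\Bigr)\delta\le\tfrac{15}2\,\delta,
\]
because $\beta_3<4.25$.

\smallskip
\textit{The second inequality.} By continuity of the formulas, we may assume that $0<g_n,\wt g_n<1$ for $n<N$. We go from $p$ to $\wt p$ by way of the sequence $\hat p_n=\sigma_j\wt w_n$ $(n\in B_j)$.

\smallskip
Step (1): \textit{changing the $w_n$.} We claim that
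\begin{equation}\label{eq:sum}
\sum_jS_j\sigma_j\le6+\sqrt{\ln k}.
\end{equation}
The term $j=1$ equals $1$. For $j\ge2$ put $\eta_j=1/(3+\sqrt{\ln j})$.

If $G_j\ge\eta_j$, then $h_j\ge\sigma_jG_j$ gives $\sigma_j\le(3+\sqrt{\ln k})\,h_j$. Since $\sum_jS_jh_j=1$, these terms contribute at most $3+\sqrt{\ln k}$.

If $G_j<\eta_j$, then $\beta_j(1-G_j)\ge\ln j+2\sqrt{\ln j}$. By \eqref{eq:ds}, these terms contribute at most
\[
\sum_{j\ge2}\frac4j\,e^{-2\sqrt{\ln j}}\le4\int_0^\infty e^{-2\sqrt u}\,du=2.
\]
This proves \eqref{eq:sum}. As $|p_n-\hat p_n|\le\frac32\sigma_j\delta$, inequality \eqref{eq:b1} now yields
\begin{equation}\label{eq:s1}
\|\psi(p)-\psi(\hat p)\|\le\tfrac32(1+\ln2)\bigl(6+\sqrt{\ln k}\,\bigr)\,\delta.
\end{equation}

\smallskip
Step (2): \textit{changing the $\sigma_j$.} Keep the $\wt w_n$ fixed, and let $\sigma_j(t)$ be given by \eqref{eq:sigma} with $(1-t)G_j+t\wt G_j$ in place of $G_j$. The resulting distribution goes from $\psi(\hat p)$ to $\wt\psi$ as $t$ goes from $0$ to $1$. It has the form $\sum_j\mu_j(t)\Phi_j$, where
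\[
\mu_j=S_jh_j,\qquad h_j=\sigma_j(t)\,\wt w_{e_j},
\]
and the $\Phi_j$ are probability distributions independent of $t$. We have $h_k=1$ throughout, and $0<h_j<1$ for $j<k$. Since $h_j\le\sigma_j$, formula \eqref{eq:ds} gives
\[
|h_j'|\le\beta_k\,\delta\,h_j\sqrt{1-h_j}.
\]

We finish with the usual square-root parametrization of the simplex. Write $h_j=\sin^2\vartheta_j$ with $0<\vartheta_j\le\pi/2$. Then $|\vartheta_j'|\le\frac12\beta_k\delta\sqrt{h_j}$. The numbers
\[
u_j=\sqrt{\mu_j}=\cos\vartheta_1\cdots\cos\vartheta_{j-1}\sin\vartheta_j
\]
describe a point of the unit sphere in spherical coordinates. Therefore
\[
\sum_j(u_j')^2=\sum_{j<k}S_j(\vartheta_j')^2\le\tfrac14\beta_k^2\delta^2\sum_jS_jh_j=\tfrac14\beta_k^2\delta^2.
\]
By the Cauchy--Schwarz inequality, $\frac12\sum_j|\mu_j'|=\sum_ju_j|u_j'|\le\frac12\beta_k\delta$. Integrating in $t$, we get
\begin{equation}\label{eq:s2}
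\|\psi(\hat p)-\wt\psi\|\le\tfrac12\beta_k\,\delta.
\end{equation}

\smallskip
Since $3(1+\ln2)<5.1$, the sum of the bounds \eqref{eq:s1} and \eqref{eq:s2} is at most
\[
\tfrac12\bigl(\ln k+8.1\sqrt{\ln k}+31\bigr)\,\delta\le\tfrac12L_N\,\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Conditions A and B hold because the construction uses only frequencies and does not depend on the admissible order. Conditions D--K, the statement about the social ranking, and the pairwise character follow from Propositions~\ref{pr:ranking}, \ref{pr:r} and~\ref{pr:phi}. Condition C will follow from (a) and (b).

Between two profiles at distance $\eps$, each of $v_{xy}$, $s_x$, $\alpha$ and $\kappa$ changes by at most $\eps$. For a fixed order, \eqref{eq:r} gives $|r_x-\wt r_x|\le\frac12(N-1)\max_n|g_n-\wt g_n|$. So Lemma~\ref{le:glue} proves (a). Combined with Proposition~\ref{pr:lip}, the same lemma gives
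\[
|\psi_x-\wt\psi_x|\le15\,\eps,\qquad\|\psi-\wt\psi\|\le L_N\,\eps.
\]
The latter inequality proves (c).

Parts (b) and (d) are obvious for $N=2$, so let $N\ge3$. The components of $\alpha\psi$ change by at most $16\eps$, and the whole vector by at most $(L_N+\frac12)\eps$ in norm. To deal with $\chi$, first replace $s$ by $\wt s$ while keeping $\kappa$. If $\kappa=0$, then $\chi$ stays zero. Otherwise $\theta$ moves by at most $\eps$, so each $\chi_x$ moves by at most $2\eps$. Next replace $\kappa$ by $\wt\kappa$. All the $\chi_x$ then move in the same direction, by a total amount of at most $\eps$. Hence $|\chi_x-\wt\chi_x|\le3\eps$ and $\|\chi-\wt\chi\|\le(N+\frac12)\eps$. Adding these estimates gives (b) and (d).
\end{proof}

\remark
In \cite{incomplete} the rank-like rates are required to have mean at least $(N+1)/2$, with equality for complete profiles, and to equal $N-(N-1)f_x$ for plumping votes. Both requirements are met by
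\[
R_x=\alpha\,r_x+(1-\alpha)\max\bigl(r_x,\ N-(N-1)s_x\bigr).
\]
Indeed, $R_x\ge r_x$, with equality for complete profiles. (For $N=2$ and complete votes, the two arguments of the maximum coincide.)

Suppose that $\alpha=0$. Then $g_n=f_{x_n}-f_{x_{n+1}}$ for $n<N$, and we claim that $\gamma_{xy}\ge2f_x-1$. If $y$ precedes $x$, then $\gamma_{xy}\ge f_x-f_y\ge2f_x-1$. If $x$ precedes $y$, then $\gamma_{xy}\ge0$, which suffices unless $f_x>1/2$. In that event $x=x_1$ and $\gamma_{xy}\ge g_1\ge2f_x-1$. So $r_x\le N-(N-1)f_x$, and $R_x$ has the required value.

The proof of Lemma~\ref{le:chi} shows that $s_x>s_y$ implies $x\succ y$. It follows that $R$ induces the ranking $\succ$: this comes from the term $\alpha r_x$ if $\alpha>0$, and from $m_{xy}=f_x-f_y$ if $\alpha=0$. Finally, $|R_x-\wt R_x|\le2(N-1)\eps$, because both arguments of the maximum lie in $[1,N]$ and move by at most $(N-1)\eps$.

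\section{Optimality}

Consider now any method that satisfies A--K. For complete profiles, its fraction-like rating has the following properties:
\begin{itemize}
\item[(P1)] $\varphi$ is a probability distribution which depends continuously on the profile.
\item[(P2)] If $v_{xy}>1/2$ for all $x\in X$ and $y\notin X$, then $\varphi_x\ge\varphi_y$ for all such $x,y$.
\item[(P3)] $\varphi$ vanishes outside any unanimous set.
\end{itemize}
The first follows from A, C and F, the second from I and K, and the third from G. Our bounds for (b) and (c) use no other conditions. They therefore apply also to the framework of \cite{fraction}. We write $\varphi(X)=\sum_{x\in X}\varphi_x$.

\begin{lemma}\label{le:weak}
Let the profile be complete, and let $y_1,\dots,y_N$ be an enumeration of $A$ with $v_{y_iy_j}\ge1/2$ for $i<j$. Then $\varphi_{y_1}\ge\dots\ge\varphi_{y_N}$.
\end{lemma}

\begin{proof}
Mix the profile with a small fraction of votes that rank the options in this order. All the scores in question become larger than $1/2$, so (P2) applies to every initial segment. Then let that fraction tend to $0$ and use (P1).
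\end{proof}

\paragraph{9.1}
The following family of profiles encodes a selection problem. Let $M,K\ge1$ be integers such that
\begin{equation}\label{eq:size}
N\ge4^M(M+1)^{K+1}.
\end{equation}
Divide $A$ into \textbf{layers} $A_1,\dots,A_{K+1}$, with $|A_t|=4^M(M+1)^{t-1}$ for $t\le K$. By \eqref{eq:size}, $|A_{t+1}|\ge(M+1)|A_t|$ for all $t\le K$.

There are $2M$ voters, numbered from $1$ to $2M$. Fix a non-empty family $\mathcal T$ of sets of $M$ voters which is closed under complementation. Give each option a \textbf{type} in $\mathcal T$, in such a way that every type occurs in every layer. This is possible because $|\mathcal T|\le4^M$.

Voter $i$ divides each layer $A_t$ into two tied groups. The group $A_t^+$ consists of the options whose type contains $i$, and $A_t^-$ consists of the others. She starts from the ranking
\[
A_1^+,\ A_1^-,\ A_2^+,\ A_2^-,\ \dots,\ A_{K+1}^+,\ A_{K+1}^-.
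\]
At each $t\in\{1,\dots,K\}$ she may or may not \textbf{dissent}, which means interchanging the adjacent groups $A_t^-$ and $A_{t+1}^+$. These interchanges involve disjoint pairs of groups, so they can be made independently.

Let $D_t$ be the set of voters who dissent at $t$. We say that $t$ is \textbf{blocked} if $D_t$ contains a member of $\mathcal T$.

\begin{lemma}\label{le:layers}
Suppose that $D_t=\emptyset$ for some $t$. Then the numbers $F_t=\varphi(A_t)$, $1\le t\le K$, form a probability distribution. This distribution gives the blocked indices a total weight of at most $1/(M+1)$.
\end{lemma}

\begin{proof}
If $D_t=\emptyset$, then $A_1\cup\dots\cup A_t$ is unanimous. So $\varphi(A_{K+1})=0$ by (P3).

Let $x$ and $y$ have types $I$ and $J$. If they are in the same layer, then $x$ is preferred by the voters in $I\setminus J$, $y$ is preferred by those in $J\setminus I$, and the others tie them. Since $|I|=|J|$, we get $v_{xy}=1/2$. If $y$ is at least two layers after $x$, then $v_{xy}=1$. Finally, if $x\in A_t$ and $y\in A_{t+1}$, then
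\begin{equation}\label{eq:adj}
v_{yx}=\frac{|D_t\cap(J\setminus I)|}{2M}\le\frac12.
\end{equation}
So Lemma~\ref{le:weak} applies to every enumeration that lists the layers one after another. It follows that $\varphi$ is constant on each layer.

Let $t$ be blocked, say $J\subseteq D_t$ with $J\in\mathcal T$. Choose $y\in A_{t+1}$ of type $J$, and $x\in A_t$ of the complementary type. Then $v_{xy}=1/2$ by \eqref{eq:adj}. Take an enumeration as before, with $x$ last in its layer and $y$ first in its layer. Lemma~\ref{le:weak} applies to it, and also to the result of interchanging $x$ and $y$. Hence $\varphi_x=\varphi_y$, and therefore $\varphi(A_t)\le\varphi(A_{t+1})/(M+1)$. Summing over the blocked $t$ completes the proof.
\end{proof}

For two profiles of this kind and any $R\subseteq\{1,\dots,K\}$, we have
\begin{equation}\label{eq:test}
|F(R)-\wt F(R)|\le\|\varphi-\wt\varphi\|.
\end{equation}

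\paragraph{9.2}
We first deal with arbitrary methods.

\begin{proposition}\label{pr:general}
Assume \textup{(P1--P3)}, and let $N\ge4^M(M+1)^{16^M+1}$. Then there are two complete profiles with $2M$ votes which differ in only one vote and satisfy $\|\varphi-\wt\varphi\|\ge1/3$.
\end{proposition}

\begin{proof}
Let $\mathcal T$ consist of all sets of $M$ voters. Take $K=16^M$, and identify the indices $t$ with the words $(t_1,\dots,t_{2M})$ on the letters $1,2,3,4$. For each such word $a$, consider the profile in which voter $i$ dissents at $t$ exactly when $t_i\ne a_i$. Nobody dissents at $t=a$, so Lemma~\ref{le:layers} provides a distribution $F^a$. Put
\[
q_i(a,c)=F^a(\{t\mid t_i=c\}).
\]
A word which is not blocked agrees with $a$ in at least $M+1$ places. Therefore
\[
\sum_{i=1}^{2M}q_i(a,a_i)\ge(M+1)\Bigl(1-\frac1{M+1}\Bigr)=M.
\]

Choose $a$ and $i$ independently and uniformly. Then $\mathbb E\,q_i(a,a_i)\ge1/2$. Let $b$ be obtained from $a$ by replacing $a_i$ with one of the other three letters, chosen uniformly. The pair $(b,i)$ is again uniform. Given this pair, $a_i$ is uniform among the letters other than $b_i$. Hence
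\[
\mathbb E\,q_i(b,a_i)=\tfrac13\bigl(1-\mathbb E\,q_i(b,b_i)\bigr)\le\tfrac16.
\]
So some outcome has $q_i(a,a_i)-q_i(b,a_i)\ge1/3$. The profiles of $a$ and $b$ differ only in the vote of $i$, and \eqref{eq:test} gives the result.
\end{proof}

In particular, under (P1--P3) there is no modulus of continuity for $\|\varphi-\wt\varphi\|$, whether linear or not, that is valid for all $N$.

\paragraph{9.3}
For pairwise methods we can obtain the exact leading constant.

\begin{proposition}\label{pr:pairwise}
Assume \textup{(P1--P3)}, and suppose that $\varphi$ depends only on the Llull matrix. Fix $\rho>1$ and $M\ge1$. Put $u_1=1$, $u_{l+1}=\lceil\rho u_l\rceil$ for $1\le l<M$, and $K=2\sum_{l=1}^Mu_l$. If \eqref{eq:size} holds, then there are two complete profiles with $2M$ votes which differ in only one vote and satisfy
\[
\|\varphi-\wt\varphi\|\ge\frac{\rho-1}{\rho+1}-\frac2{M+1}.
\]
\end{proposition}

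\begin{proof}
Let $\mathcal T$ consist of $I_0=\{1,\dots,M\}$ and its complement, and allow only the voters in $I_0$ to dissent. By the computation in Lemma~\ref{le:layers}, the Llull matrix is then determined by the numbers $d_t=|D_t|\in\{0,\dots,M\}$. So the distribution $F=F^d$ depends only on $d$. An index $t$ is blocked if $d_t=M$.

For each $l=1,\dots,M$, take $u_l$ copies of the pair $(l-1,l)$ and $u_l$ copies of the pair $(l,l-1)$. Assign these $K$ pairs to the $K$ indices by a uniformly random bijection, and let $(d_t,\wt d_t)$ be the pair assigned to $t$. The vectors $d$ and $\wt d$ have the same law, and each of them has a zero entry. Put $R=\{t\mid\wt d_t<d_t\}$.

These two vectors can be realized by profiles that differ in only one vote. Indeed, $\min(d_t,\wt d_t)\le M-1$, so we can let exactly this many of the voters $2,\dots,M$ dissent at $t$ in both profiles. Voter $1$ dissents on $R$ in the first profile, and on the complement of $R$ in the second one.

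Put $u_0=u_{M+1}=0$ and $E_l=\mathbb E\,F^d(\{t\mid d_t=l\})$. By Lemma~\ref{le:layers}, $\sum_{l=0}^ME_l=1$ and $E_M\le1/(M+1)$. Given $d$, an index with $d_t=l$ belongs to $R$ with probability $u_l/(u_l+u_{l+1})$. Given $\wt d$, an index with $\wt d_t=l$ belongs to $R$ with probability $u_{l+1}/(u_l+u_{l+1})$. Therefore
\[
\mathbb E\,\bigl(F^{\wt d}(R)-F^d(R)\bigr)=\sum_{l=0}^ME_l\,\frac{u_{l+1}-u_l}{u_{l+1}+u_l}
\ge\frac{\rho-1}{\rho+1}\,(1-E_M)-E_M.
\]
The last expression is at least the stated bound. Some outcome does at least as well as the mean, and \eqref{eq:test} completes the proof.
\end{proof}

\remark
The ties in these profiles are not essential. Each vote can be replaced by two votes that break its ties in opposite ways. This preserves the Llull matrices and the fraction of votes changed. So the resulting bounds hold even if only strict complete rankings are admitted.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
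Part (a). Let all voters give the same strict ranking, and then let all of them reverse it. By E, the rate of the option initially on top goes from $1$ to $N$.

\smallskip
Part (b). Start from the same profile, but reverse only half of the votes. Initially the top option has $\varphi_x=1$, by (P3). Afterwards all scores equal $1/2$, so $\varphi$ is uniform by Lemma~\ref{le:weak}. Thus a change $\eps=1/2$ moves a rate by $1-1/N$.

\smallskip
Part (c). Take the largest $M$ allowed by Proposition~\ref{pr:general}. It satisfies $M=(1+o(1))\ln\ln N/\ln16$. The two profiles are at distance at most $1/(2M)$. So the constant is at least $2M/3$, which is the first bound.

In Proposition~\ref{pr:pairwise} we have $\rho^{l-1}\le u_l\le(\rho^l-1)/(\rho-1)$. For fixed $\rho$, it follows that $\ln K=M\ln\rho+O(1)$ as $M\to\infty$. So the largest $M$ compatible with \eqref{eq:size} is $(1+o(1))\ln\ln N/\ln\rho$. The constant of a pairwise method is therefore at least
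\[
2M\Bigl(\frac{\rho-1}{\rho+1}-\frac2{M+1}\Bigr)=\Bigl(\frac{2(\rho-1)}{(\rho+1)\ln\rho}-o(1)\Bigr)\ln\ln N.
\]
The fraction on the right tends to $1$ as $\rho\downarrow1$. This gives the second bound.

\smallskip
Part (d). Divide $A$ into a set $X$ of $n=\lfloor N/2\rfloor$ options and its complement $Y$. In the first profile, a fraction $1/n$ of the votes plumps for each member of $X$. By H, $\varphi(Y)=0$. In the second profile, a fraction $1/(n+1)$ plumps for each member of $X$, and the remaining votes list the members of $Y$, all tied, and nothing else. The distance between the two profiles is $1/(n+1)$.

In the second profile, $Y$ satisfies the hypothesis of J. Contracting it gives a plumping profile with $n+1$ equal fractions, whose social ranking is a complete tie by H and K. By J, the second profile also results in a complete tie. So $\wt\varphi$ is uniform, by K and F. Hence the constant is at least $(n+1)(N-n)/N\ge N/4$.
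\end{proof}

\end{document}
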